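# Vector discrete problems: a short proof of the solvability condition for linear convolution of criteria

Claude

*Autonomous unpublished manuscript*

**Abstract**

A problem with $n$ criteria and a finite set of nonnegative vector valuations is considered. Emelichev and Pashkevich proved that if, for each criterion, the larger of two distinct values is always at least $s+1$ times the smaller, then every $s$-efficient valuation minimizes a linear convolution of criteria with positive weights. We give a proof that consists of one choice of weights and one chain of three inequalities. An example shows that the factor $s+1$ cannot be decreased.

## 1 Basic definitions

We use the notation of [1]. Let $n\ge 2$ and $N_n=\{1,2,\dots,n\}$. Let $Y\subset\mathbf R^n$ be a finite set of valuations with $|Y|\ge2$, all $n$ criteria being minimized. Write $\mathbf R^n_+$ for the set of vectors with nonnegative coordinates. The numbers of positive and negative coordinates of a vector $z$ are denoted by $(z)^+$ and $(z)^-$.

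For $s\in N_{n-1}$, the set $C_s^n(Y)$ of *$s$-efficient* valuations consists of those $y\in Y$ for which

$$(y'-y)^-\le s\,(y'-y)^+\qquad\text{for all } y'\in Y. \tag{1}$$

In other words, every rival $y'$ is worse than $y$ in at least the fraction $1/(s+1)$ of the criteria in which the two differ.

The value $s=1$ gives the set $M^n(Y)$ of majority efficient valuations. The value $s=n-1$ gives the Pareto set $P^n(Y)$, because (1) then fails for $y'$ exactly when $(y'-y)^+=0<(y'-y)^-$.

Let $\Lambda^n(Y)$ be the set of valuations that minimize over $Y$ some convolution $\sum_{i=1}^n\lambda_iy_i$ with all $\lambda_i>0$ and $\sum_{i=1}^n\lambda_i=1$. The problem of finding $C_s^n(Y)$ is called *solvable by linear convolution of criteria* if $C_s^n(Y)\subseteq\Lambda^n(Y)$.

The theorem of Section 3 is due to Emelichev and Pashkevich [1]. Its Pareto and majority cases were obtained earlier in [2] and [3]. Related efficiency conditions appear in [4–6], and the parametrized optimality principle is taken up again in [7]. The simplest proof of the theorem known to us is that of [1], and we compare our argument with it. We have not examined the proofs in [2–7].

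The idea of taking reciprocals of criterion values as weights is not ours. It is used in [1], and it is familiar from Germeier's minimax convolution [8]. Our change is to invert the *next larger* value of each criterion instead of the value at the given valuation. The convolutions can then be compared by counting, as in the proof of Markov's inequality.

## 2 Example

The following example shows that the factor $s+1$ in the theorem is the smallest possible for every $n$ and $s$. The proof of the theorem does not depend on it.

**Example.** Let $s\in N_{n-1}$ and $1<c<s+1$. Put $Y=\{y,y^{(1)},\dots,y^{(s+1)}\}$, where $y=(1,1,\dots,1)$ and $y^{(j)}$ is the $j$-th row of the $(s+1)\times n$ matrix

$$\begin{bmatrix} c&0&\dots&0&1&\dots&1\\ 0&c&\dots&0&1&\dots&1\\ &&\dots&&&\dots&\\ 0&0&\dots&c&1&\dots&1\end{bmatrix}.$$

The columns of ones are absent when $s=n-1$.

All criterion values lie in $\{0,1,c\}$, so the larger of two distinct values is at least $c$ times the smaller. Since $(y^{(j)}-y)^+=1$ and $(y^{(j)}-y)^-=s$, we have $y\in C_s^n(Y)$. However, for any positive weights,

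$$\sum_{j=1}^{s+1}\sum_{i=1}^n\lambda_i\,(y_i^{(j)}-y_i)=(c-s-1)\sum_{i=1}^{s+1}\lambda_i<0 .$$

Hence some $y^{(j)}$ has a smaller convolution than $y$, and $y\notin\Lambda^n(Y)$.

## 3 Solvability conditions

**Theorem** [1]**.** *Let $Y\subset\mathbf R^n_+$, $2\le|Y|<\infty$ and $s\in N_{n-1}$. Suppose that*

$$y_i<y_i'\ \Longrightarrow\ (s+1)\,y_i\le y_i' \tag{2}$$

*for all $y,y'\in Y$ and $i\in N_n$. Then $C_k^n(Y)\subseteq\Lambda^n(Y)$ for every $k\in N_s$.*

**Proof.** Fix $y\in C_k^n(Y)$. Let $t_i$ be the least value greater than $y_i$ that the $i$-th criterion takes on $Y$; if there is none, take any $t_i>(s+1)y_i$. Then $t_i>0$ and, by (2), $y_i/t_i\le 1/(s+1)$.

Given $y'\in Y$, put $D=\{i\in N_n:\ y_i'\ne y_i\}$. Then

$$\sum_{i\in D}\frac{y_i}{t_i}\ \le\ \frac{|D|}{s+1}\ \le\ (y'-y)^+\ \le\ \sum_{i\in D}\frac{y_i'}{t_i}. \tag{3}$$

The first inequality holds term by term. The second follows from $k$-efficiency, which gives $|D|=(y'-y)^++(y'-y)^-\le(k+1)(y'-y)^+$, and from $k\le s$. The third holds because all terms of the last sum are nonnegative, and $y_i'\ge t_i$ whenever $y_i'>y_i$.

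Outside $D$ the coordinates of $y$ and $y'$ agree, so (3) shows that $y$ minimizes over $Y$ the convolution with the positive weights $1/t_i$. Dividing these weights by their sum gives $y\in\Lambda^n(Y)$. $\square$

**Remark.** The proof in [1] uses weights proportional to $1/y_i$, with a separate formula when $y_i=0$. It reduces to $k=s$ by a nesting lemma and divides the rivals into two classes. It then estimates the negative and positive parts of the difference of convolutions separately. The positive part is bounded in two further cases through the quotient $(y'-y)^-/(y'-y)^+$, whose denominator must first be shown to be nonzero.

The chain (3) replaces all of these steps. Zero coordinates need no separate treatment, since $t_i$ is positive even when $y_i=0$. The criteria in which $y'$ is better need no separate estimate, since their terms are simply dropped from the last sum. The same chain covers every $k\le s$ and every rival, including those with $(y'-y)^+=0$.

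Taking $s=n-1$ and $s=1$ recovers the two earlier results. (In the corollaries of [1], the inequality in the hypothesis is printed in the opposite direction, evidently by a misprint.)

**Corollary 1** [2]**.** *Let $Y\subset\mathbf R^n_+$ and $2\le|Y|<\infty$. If $y_i<y_i'$ implies $ny_i\le y_i'$ for all $y,y'\in Y$ and $i\in N_n$, then $P^n(Y)\subseteq\Lambda^n(Y)$.*

**Corollary 2** [3]**.** *Let $Y\subset\mathbf R^n_+$ and $2\le|Y|<\infty$. If $y_i<y_i'$ implies $2y_i\le y_i'$ for all $y,y'\in Y$ and $i\in N_n$, then $M^n(Y)\subseteq\Lambda^n(Y)$.*
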